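\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\cB}{\mathcal{B}}
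\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dmax}{\delta_{\max}}
\newcommand{\lmax}{\overline{\lambda}}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Optimal Regret for Multi-Task Dynamic Pricing in Credit Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dealer answers $T$ requests for quotes on $M$ credit securities. The yield quoted by the best competitor is linear in a $d$-dimensional context. Each security has its own unknown coefficient vector, of norm at most $W$, and these vectors lie within an unknown distance $\dmax$ of a common center. Javanmard, Ji and Xu proved regret $\widetilde{\mathcal O}(\dmax\sqrt{TMd}+Md)$ for this problem. We determine the optimal regret. If security $j$ is requested with probability $\pi_j$ and the context covariances have eigenvalues of order $\lambda$, it equals
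\[
d\log\Big(1+\frac{\lambda W^2T}{d}\Big)+\sum_{j=1}^M d\log\Big(1+\frac{\lambda\dmax^2\pi_jT}{d}\Big)
\]
up to constant factors and an additive $\log T$. In particular, the term $Md$ is unnecessary. The rate is attained by a polynomial-time policy that knows none of $T$, $\dmax$, $\lambda$ or the $\pi_j$. The same policy adapts to the distance of every single security from the center, so that a few atypical securities do not spoil the gains on the others. This costs an explicit additional term, which we prove optimal under uniform arrivals. The upper bounds need no lower bound on the covariances, allow non-Gaussian noise and use only win/loss feedback. The bound in terms of $\dmax$ extends to adversarial requests.
\end{abstract}

\section{Introduction}

Corporate bonds trade over the counter. A client asks several dealers for a price and trades with the one who offers the best, so a dealer's profit depends on how well it forecasts the best competing quote. This forecast must be made from very little data. There are tens of thousands of bonds, most of them trade rarely, and a dealer who loses a request may never see the winning price. On the other hand, bonds of one issuer or one industry react to market conditions in similar ways, so trades in one bond carry information about others.

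Javanmard, Ji and Xu \cite{JJX} turned these observations into a multi-task pricing problem. Security $j\in[M]$ is requested with probability $\pi_j$, and its competing yield follows a linear model with parameter $\bth^j_\star\in\R^d$. All parameters are within distance $\dmax$ of a common vector. For Gaussian noise and i.i.d.\ contexts with covariances bounded from below, their Two-Stage Multi-Task (TSMT) policy satisfies \cite[Theorem 3.4]{JJX}
\begin{equation}\label{eq:old}
\begin{aligned}
\Reg(T)\lesssim\min\Big\{&\big(\dmax\sqrt{dT\log(Md)}+d\log(Md)\big)\log T\sum_{j}\sqrt{\pi_j},\\
&Md\log(Md)\log T,\quad \dmax^2T\log T+d\log d\log T\Big\}+Md .
\end{aligned}
\end{equation}
To our knowledge this is the best available guarantee for the problem.

\subsection{The question, the result and the contributions}

The bound \eqref{eq:old} leaves three gaps. Because of the term $Md$, it says nothing until the average security has been requested $d$ times, and this excludes the data-poor regime that motivates the model. It measures similarity by $\dmax$ alone, so one distressed bond cancels the benefit for all the others. Finally, no lower bound accompanies it. We therefore ask:
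\begin{quote}
\emph{What is the smallest achievable regret, given how often each security trades and how far it is from the rest, and can one efficient policy attain it without knowing these quantities?}
\end{quote}

We answer with the Pool-and-Split Multi-Task (PSMT) policy and matching lower bounds. The rates are expressed through the function
\[
\Lambda(a)=d\log(1+a/d).
\]
Let $\lmax$ bound the eigenvalues of the context covariances and let $W$ bound the norms of the parameters.

\textbf{(1) The optimal rate in terms of $\dmax$.} PSMT has regret of order at most
\[
\log(eT)+\Lambda(T\lmax W^2)+\sum_j\Lambda(\pi_jT\lmax\dmax^2)
\]
(Theorem~\ref{thm:main}(i)). This improves each of the three terms in \eqref{eq:old} and removes $Md$. The bound has a version for adversarial arrivals and contexts.

\textbf{(2) Adaptation to every security.} For i.i.d.\ requests, the same policy satisfies this bound with $\dmax$ replaced in the $j$th term by the deviation of security $j$ itself. The price is an explicit term for finding out which securities deviate (Theorem~\ref{thm:main}(ii)).

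\textbf{(3) Matching lower bounds.} The rate in (1) is optimal for every arrival distribution and all well-conditioned context distributions. The rate in (2) is optimal for every profile of deviations, provided that arrivals are uniform or $d\ge\log(eM)$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}). No logarithmic factor is lost.

\textbf{(4) Weaker assumptions.} The upper bounds need no lower bound on eigenvalues, and the policy only uses whether it won. The bounds hold under the pricing assumptions of \cite{JJX}, and also for all sufficiently concentrated smooth log-concave noise (Proposition~\ref{prop:regular}).

\begin{table}[ht]
\centering\small
\caption{Regret in four regimes. The middle column shows the relevant part of \eqref{eq:old}. Both columns omit the cost of learning the center, which is $\mathcal O(d\log T)$ for PSMT, and treat $\lmax$ as a constant.}
\medskip
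\begin{tabular}{lll}
\toprule
Regime & TSMT \cite{JJX} & PSMT\\
\midrule
Identical securities & $Md$ & $0$\\
Uniform arrivals & $\min\{\dmax^2T,Md\log(Md)\}\log T+Md$ & $Md\log(1+\dmax^2T/(Md))$\\
$\pi_j\propto j^{-\alpha}$, $\alpha>2$ & $\dmax\sqrt{dT\log(Md)}\log T+Md$ & $d\,(\dmax^2T/d)^{1/\alpha}$\\
All but $s$ identical & $Md\log(Md)\log T$ & $sd\log T+s\log(eM/s)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related literature}

\paragraph{Dynamic pricing.}
For a single task with known noise, logarithmic regret was obtained in \cite{BR,JN}, and the use of the van Trees inequality for pricing lower bounds goes back to \cite{BR}. Xu and Wang \cite{XW} obtain $\mathcal O(d\log T)$ for adversarial contexts by online Newton steps. One such policy per security costs $Md\log T$, however similar the securities are. Work on transfer in pricing assumes a shared prior over products sold one after another \cite{BSZ}, a shift of the covariates only \cite{WJZY}, or, in the linear case, sparse differences between one target market and several source markets \cite{ZCY,CCZ}. These results do not cover the model of \cite{JJX}, where deviations are dense, tasks arrive at unequal rates, and regret is counted on all of them.

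\paragraph{Multi-task learning.}
Duan and Wang \cite{DW} give offline estimators that adapt to one similarity radius and a fraction of outlier tasks. Kim \cite{Kim} replaces their eigenvalue bound by a balancedness condition between the task covariances; see also \cite{TLA} on contaminated tasks. We allow a different radius for each task, and our upper bounds assume no relation between the covariances. Writing each parameter as a common part plus a penalized deviation is classical \cite{EP,CCG}. Regret and log-determinant bounds for such hierarchical models appear in \cite{HT,HKZG,SLCK}, and \cite{CLPP} adapts to the task variance by aggregating over a grid, with regret of order $\sqrt T$. Our shrinkage learners belong to this line of work. The weights $\log(eM/j)$ in our second bound are familiar from sparse and group-sparse regression \cite{BLT,LPGT}.

\paragraph{Online learning.}
PSMT is built from known tools: the matching loss \cite{AHW}, the online Newton step \cite{HAK} with the projection used in \cite{LACL}, and the aggregation of specialists \cite{FSSW} with unnormalized priors \cite{MM}. Specialists attached to intervals of time or regions of space were used in \cite{HS,CG}; we attach them to intervals in the list of securities. Weights that grow linearly in time are known to remove a logarithm in stochastic gradient descent \cite{LSB}, and bounding an expected leverage by exchangeability is an argument of \cite{FW}. Section~\ref{sec:challenges} describes what has to be added to these tools.

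\subsection{Organization and notations}

Section~\ref{sec:setup} describes the model. Section~\ref{sec:policy} presents the policy and the main theorem, and Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:proof} proves the main theorem from four lemmas. All remaining proofs are in Appendix~\ref{app:proofs}.

\paragraph{Notations.}
We write $[M]=\{1,\dots,M\}$, $\|\cdot\|$ for the Euclidean norm, $\|\bu\|_{\bA}^2=\bu^\top\bA\bu$, and $\cB(W)$ for the centered ball of radius $W$ in $\R^d$. Logarithms are natural. The function $\Lambda$ is increasing and concave, and we often use
\begin{equation}\label{eq:Lambda}
(\log2)\min\{a,d\}\le\Lambda(a)\le\min\{a,\sqrt{da}\},\qquad
\min\{c,1\}\Lambda(a)\le\Lambda(ca)\le\max\{c,1\}\Lambda(a).
\end{equation}

\section{The Problem Setup}\label{sec:setup}

\paragraph{Requests and quotes.}
The request of round $t$ consists of a security $Z_t\in[M]$, a context $\bx_t\in\R^d$ with $\|\bx_t\|\le\bar x$, a cost $\gamma_t\in[0,\bar\gamma]$, a compact interval $\cY_t\subseteq[0,\bar r]$ of admissible yields, and a yield-to-price map
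\[
V_t(r)=\sum_iP_{t,i}(1+r)^{-\tau_{t,i}}.
\]
The payments $P_{t,i}>0$ sum to at most $\bar P$, and the dates satisfy $0<\tau_{t,i}\le\bar\tau$. The dealer sees the request and quotes a yield $r_t\in\cY_t$, that is, the price $V_t(r_t)$.

In general a request may depend on the past in any way. We say that requests are \emph{i.i.d.} if each pair $(Z_t,\bx_t)$ is drawn independently of the past, with $\Pr[Z_t=j]=\pi_j$ and $\bx_t\sim\mathcal P^j$ given $Z_t=j$. In that case $\bSig^j=\E[\bx_t\bx_t^\top\mid Z_t=j]$, and $\lmax$ is any number with $\bSig^j\preceq\lmax\bI$ for all $j$.

\paragraph{Competing yield and reward.}
The best competitor quotes the yield
\[
y_t=b_t+\epsilon_t,\qquad b_t=\ip{\bth_\star^{Z_t},\bx_t},
\]
where $\bth^1_\star,\dots,\bth^M_\star\in\cB(W)$ are unknown. Thus $|b_t|\le B:=W\bar x$. Let $\cF_t$ be generated by all earlier rounds together with the request and the quote of round $t$. The noise $\epsilon_t$ is independent of $\cF_t$, with distribution function $F$ and density $f$. The dealer knows $F$, $W$, $\bar x$ and $\bar r$. It wins if $y_t\le r_t$, and then earns $V_t(r_t)-\gamma_t$. The expected reward of the quote $r$ is therefore $R_t(r,b_t)$, where
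\[
R_t(r,b)=(V_t(r)-\gamma_t)F(r-b).
\]

\paragraph{Similarity and regret.}
For an unknown center $\bth_\star$, put $\dmax=\max_j\|\bth^j_\star-\bth_\star\|$. The regret is
\[
\Reg(T)=\E\sum_{t=1}^T\Big(\max_{r\in\cY_t}R_t(r,b_t)-R_t(r_t,b_t)\Big).
\]

\begin{remark}[Relation to the original formulation]
In \cite{JJX} requests are i.i.d., prices are capped at $\bar p$, optimal yields are assumed to be at most $\bar r$, and the proofs take yields to be nonnegative. Their benchmark is thus ours with $\cY_t=\{r\in[0,\bar r]:V_t(r)\le\bar p\}$. Their dealer sees $y_t$ after a win. Our policy uses only $o_t=\one{y_t\le r_t}$, and our lower bounds hold even if $y_t$ is always revealed. Both results therefore apply to their feedback.
\end{remark}

\section{The Pool-and-Split Multi-Task Pricing Policy}\label{sec:policy}

The policy runs several learners that forecast $b_t$, averages their forecasts, and quotes as if the average were correct. A forecast $\beta\in[-B,B]$ is scored by the loss
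\[
\ell_t(\beta)=\int_0^\beta\big(o_t-F(r_t-z)\big)\,dz .
\]
Let $\kappa$ and $\bar f$ be the minimum and the maximum of $f$ on $[-B,\bar r+B]$. On $[-B,B]$ we have
\begin{equation}\label{eq:curv}
|\ell_t'|\le1,\qquad\kappa\le\ell_t''\le\bar f.
\end{equation}

Each learner is a weighted online Newton method. It is specified by features $\bphi_t$, deterministic weights $w_t>0$ and a matrix $\bA_0\succ0$. It starts at $\bv_1=0$, and in round $t$ it computes
\begin{equation}\label{eq:newton}
\begin{aligned}
\tilde\bv_t&=\operatorname*{arg\,min}_{\bv:\,|\ip{\bv,\bphi_t}|\le B}\|\bv-\bv_t\|_{\bA_{t-1}},
&\beta_t&=\ip{\tilde\bv_t,\bphi_t},\\
\bA_t&=\bA_{t-1}+w_t\bphi_t\bphi_t^\top,
&\bv_{t+1}&=\tilde\bv_t-\frac{w_t}{\kappa}\ell_t'(\beta_t)\bA_t^{-1}\bphi_t .
\end{aligned}
\end{equation}
The first line gives the forecast, and the second is executed once $o_t$ is known. A learner is \emph{awake} only in certain rounds. In the other rounds we set $\bphi_t=0$, which leaves its state unchanged. There are three kinds of learners, each with a prior mass $p_i$.
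\begin{itemize}
\item The \emph{pooled learner} $i=\infty$ is always awake. It has $\bphi_t=\bx_t$, $w_t=1$, $\bA_0=\frac d{W^2}\bI_d$ and $p_\infty=\frac14$.
\item For each integer $m\ge0$, the \emph{shrinkage learner} $i=m$ is awake when $t\ge2^m$. It has $w_t=1$, $p_m=2^{-m-3}$ and
\[
\bphi_t=\big(\bx_t,\one{Z_t=1}\bx_t,\dots,\one{Z_t=M}\bx_t\big),\qquad
\bA_0=\tfrac d{W^2}\operatorname{diag}(\bI_d,2^m\bI_{Md}).
\]
\item For each nonempty set $I\subseteq[M]$ of consecutive integers, the \emph{block learner} $i=I$ is awake when $Z_t\in I$. It has $\bphi_t=\bx_t$, $w_t=t$, $\bA_0=\frac1{W^2}\bI_d$ and $p_I=\frac1{4M|I|^2}$.
\end{itemize}
The masses sum to at most one. The securities may be numbered in any order; neighbors need not be similar. \emph{Episode} $k\ge0$ consists of the rounds $2^k\le t<2^{k+1}$.

\begin{algo}[PSMT]\label{alg}
Set $q_i=0$ for all learners. At the start of episode $k$, add $2^kp_i$ to every $q_i$. In round $t$:
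\begin{enumerate}
\item Collect the forecasts $\beta_{i,t}$ of the awake learners, and let $\hat b_t$ be their average with weights proportional to $q_i$.
\item Quote $r_t=r_t^\star(\hat b_t)$, where $r_t^\star(b)$ maximizes $R_t(\cdot,b)$ over $\cY_t$. Observe $o_t$.
\item For each awake learner, complete \eqref{eq:newton} and multiply $q_i$ by $\exp\big(\kappa[\ell_t(\hat b_t)-\ell_t(\beta_{i,t})]\big)$.
\end{enumerate}
\end{algo}

We make two assumptions. Neither concerns the contexts.

\begin{assumption}\label{as:noise}
The density $f$ is positive and continuously differentiable on $\R$.
\end{assumption}

\begin{assumption}\label{as:lip}
There is a constant $L$ such that every $r_t^\star$ is $L$-Lipschitz on $[-B,B]$.
\end{assumption}

\begin{proposition}\label{prop:regular}
Under Assumption~\ref{as:noise}, each of the following conditions implies Assumption~\ref{as:lip}.
\begin{enumerate}
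\item[(a)] The noise is $\mathcal N(0,\sigma^2)$, and there is $z_0>0$ such that for all $t$ we have $f(z_0)>|V_t'(0)|/V_t(0)$ and $V_tV_t''\le2(V_t')^2$ on $[0,\bar r]$.
\item[(b)] The density $f$ is log-concave and $\max f\ge3(\bar\tau+1)$.
\end{enumerate}
\end{proposition}

Condition (a) is contained in Assumptions 3.2 and 3.3 of \cite{JJX}, so our results apply in their setting. Condition (b) restricts the bonds only through their maturity. For Gaussian noise and maturities up to 30 years, it holds whenever $\sigma$ is at most 42 basis points. For non-Gaussian noise, \cite[Appendix A.2]{JJX} bounds the regret of a round by the estimation error. Under (b) we can bound it by the squared error.

From now on, $\lesssim$ hides a constant that depends only on $F,B,\bar r,\bar P,\bar\tau,\bar\gamma$ and $L$. Define
\[
\bG_j=\sum_{t=1}^T\one{Z_t=j}\bx_t\bx_t^\top,\qquad
\mu_j=\lambda_{\max}(\E\bG_j),\qquad
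\mu_0=\lambda_{\max}\Big(\sum_{j=1}^M\E\bG_j\Big).
\]
For i.i.d.\ requests, $\mu_j\le\pi_jT\lmax$ and $\mu_0\le T\lmax$. In all cases $\mu_0\le T\bar x^2$, so $\Lambda(W^2\mu_0)\lesssim d\log(eT)$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:noise} and~\ref{as:lip}, Algorithm~\ref{alg} has the following guarantees for every $T\ge1$.
\begin{enumerate}
\item[(i)] For arbitrary requests,
\[
\Reg(T)\lesssim\log(eT)+\Lambda(W^2\mu_0)+\sum_{j=1}^M\Lambda(\dmax^2\mu_j).
\]
\item[(ii)] For i.i.d.\ requests, take any center $\bth\in\cB(W)$. Let $a_j=\pi_jT\|\bth_\star^j-\bth\|^2_{\bSig^j}$, and let $a_{(1)}\ge\dots\ge a_{(M)}$ be these numbers in decreasing order. Then
\[
\Reg(T)\lesssim\log(eT)+\underbrace{\Lambda(W^2\mu_0)}_{\text{center}}
+\underbrace{\sum_{j=1}^M\Lambda(a_j)}_{\text{deviations}}
+\underbrace{\sum_{j=1}^M\min\Big\{a_{(j)},\log\frac{eM}j\Big\}}_{\text{identification}} .
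\]
\end{enumerate}
\end{theorem}

\begin{remark}[Running time]
Count an evaluation of $F$, $\ell_t$ or $r_t^\star$ as one operation. A learner that has never been awake need not be stored. With rank-one updates of $\bA_t^{-1}$, round $t$ takes $\mathcal O(M^2d^2\log(et))$ operations. The proof of part (i) does not use the block learners, so they can be dropped if only that guarantee is wanted.
\end{remark}

\begin{corollary}\label{cor:rates}
For i.i.d.\ requests, Algorithm~\ref{alg} satisfies $\Reg(T)\lesssim d\log(eT)+\mathcal H$, where $\mathcal H$ may be any of the following.
\begin{enumerate}
\item In general, $\mathcal H=\min\big\{\dmax\sqrt{\lmax dT}\sum_j\sqrt{\pi_j},\ \ Md\log\big(1+\frac{\lmax\dmax^2T}{Md}\big),\ \ \lmax\dmax^2T\big\}$.
\item If $\pi_j\le Ce^{-\alpha j}$ with $\alpha>0$, then $\mathcal H=\frac d\alpha\big(1+\log^2(1+X)\big)$, where $X=C\lmax\dmax^2T/d$.
\item If $\pi_j\le Cj^{-\alpha}$ with $\alpha>1$, then $\mathcal H=c_\alpha dX^{1/\alpha}$, where $c_\alpha=\int_0^\infty\log(1+z^{-\alpha})\,dz<\infty$.
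\item If all but $s\ge1$ securities share one parameter, then $\mathcal H=sd\log(eT)+s\log(eM/s)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Item 1 follows from part (i), \eqref{eq:Lambda} and Jensen's inequality. For items 2 and 3, bound the sum in part (i) by $d\int_0^\infty\log(1+Xe^{-\alpha z})\,dz=\frac d\alpha\int_0^X\frac{\log(1+u)}{u}\,du$ and by $d\int_0^\infty\log(1+Xz^{-\alpha})\,dz$. For item 4, use part (ii) with the shared parameter as center. At most $s$ of the $a_j$ are nonzero, each is at most $4B^2T$, and $\sum_{j\le s}\log(eM/j)\le s\log(e^2M/s)$.
\end{proof}

\subsection{Discussion I: PSMT versus benchmarks}

The three expressions in item 1 correspond to the three terms of \eqref{eq:old}. Each is smaller than its counterpart, and the additive $Md$ is gone. Items 2 and 3 show that the gain is not limited to logarithms. They do not involve $M$, and they replace the factor $\sqrt T$ of \cite[Corollary 3.6]{JJX} by $\log^2T$ and, for $\alpha>2$, by $T^{1/\alpha}$.

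The shape of $\Lambda$ has a simple meaning. Pricing security $j$ with the center costs $a_j$ in total. Learning it alone costs $d$ each time its sample doubles. It is best to pool the security until its accumulated bias reaches $d$, and to split it off afterwards, at a total cost of order $\Lambda(a_j)$. Pure pooling and individual learning make one decision for all securities. Theorem~\ref{thm:main} says that PSMT does as well as if it knew the right splitting time of each security, up to the identification term.

\subsection{Discussion II: proof challenges}\label{sec:challenges}

\begin{enumerate}
\item If a hierarchical learner is compared with the true parameters, then a security with $a_j<d$ is charged about $\sqrt{da_j}$, even for the best penalty. This is the first term of \eqref{eq:old}, and it is too large. We compare instead with a model that sets the deviations of rare securities to zero, and we pay for the resulting bias.
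\item Adapting to every security seems to require a search over all subsets of atypical securities, since they contaminate the estimate of the center. However, deleting $s$ securities from a list leaves at most $s+1$ intervals. Learning the center again on each interval costs no more, in order, than learning the $s$ deleted securities. So $\mathcal O(M^2)$ block learners suffice.
\item For this to be tight, a block must cost $\mathcal O(d)$ per episode in which it is used, rather than the usual $d\log T$. The weights $w_t=t$ achieve this with no condition on the covariances (Lemma~\ref{lem:block}).
\item The set of split securities grows with time, and the identity of each must be paid for only once. We use nested partitions, together with prior mass that doubles in every episode (Lemma~\ref{lem:agg}). The doubling also removes the need to know $T$.
\end{enumerate}

\section{Matching Lower Bounds}\label{sec:lower}

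Call a market \emph{regular} if the following conditions hold. Requests are i.i.d., with $\lmin\bI\preceq\bSig^j\preceq\lmax\bI$ for some $\lmin>0$. The noise is $\mathcal N(0,\sigma^2)$. The triple $(V,\gamma,\cY)$ is the same in all rounds, and condition (a) or (b) of Proposition~\ref{prop:regular} holds. Finally, $r^\star(0)$ is an interior point of $\cY$. Some condition like the last one is needed, since otherwise one fixed quote may always be optimal. An example under (a) is $V(r)=1/(1+r)$, $\gamma=0$, $\cY=[0,1]$ and $\sigma=z_0=0.1$. The arrival and context distributions are otherwise arbitrary.

For radii $\brho\in[0,W]^M$, let $\Theta(\brho)$ be the set of parameters in $\cB(W)^M$ for which some $\bth\in\cB(W)$ satisfies $\|\bth^j_\star-\bth\|\le\rho_j$ for all $j$. The class studied in \cite{JJX} is $\Theta(\dmax,\dots,\dmax)$. Let $\Theta^{\rm sym}(\brho)$ be the union of the sets $\Theta(\brho')$ over all rearrangements $\brho'$ of $\brho$. It describes a dealer who knows the sizes of the deviations but not which security has which. Put $\bar a_j=\pi_jT\lmax\rho_j^2$ and
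\[
\mathcal R(\brho)=\Lambda(T\lmax W^2)+\sum_{j=1}^M\Lambda(\bar a_j),\qquad
\mathcal R^{\rm sym}(\brho)=\mathcal R(\brho)+\sum_{j=1}^M\min\Big\{\bar a_{(j)},\log\frac{eM}j\Big\}.
\]

\begin{theorem}\label{thm:lower}
In a regular market there is $c>0$, depending only on $(V,\gamma,\cY,\sigma)$, $B$ and $\lmax/\lmin$, such that the following holds for all $T$, all $\brho$ and every policy. The policy may be randomized, may know $\brho$ and the law of the requests, and may observe every $y_t$.
\begin{enumerate}
\item[(i)] $\sup_{\Theta(\brho)}\Reg(T)\ge c\,\mathcal R(\brho)$.
\item[(ii)] If $\pi_j=1/M$ for all $j$, then $\sup_{\Theta^{\rm sym}(\brho)}\Reg(T)\ge c\,\mathcal R^{\rm sym}(\brho)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The two conditions in the next statement serve only to absorb the term $\log(eT)$.

\begin{corollary}\label{cor:minimax}
Consider a regular market with $\lmax W^2\ge e^{-d}$ and $T\lmax W^2\ge d$. Up to constant factors, the minimax regret is
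\begin{enumerate}
\item $\mathcal R(\brho)$ over $\Theta(\brho)$, for every arrival distribution, if all radii are equal;
\item $\mathcal R(\brho)$ over $\Theta(\brho)$, for every arrival distribution and all radii, if $d\ge\log(eM)$;
\item $\mathcal R^{\rm sym}(\brho)$ over $\Theta^{\rm sym}(\brho)$, for all radii and all $d$, if arrivals are uniform.
\end{enumerate}
Algorithm~\ref{alg} attains all these rates simultaneously.
\end{corollary}

\begin{proof}
Let $X=T\lmax W^2/d\ge1$. Then $\log(eT)\le\log X+2d\le4\Lambda(T\lmax W^2)$. Now compare Theorem~\ref{thm:lower} with Theorem~\ref{thm:main}(i) for item 1, and with Theorem~\ref{thm:main}(ii) for items 2 and 3. In item 2 we have $a_j\le\bar a_j$, and the identification term is at most $\sum_j\min\{a_j,d\}\le\sum_j\Lambda(a_j)/\log2$. In item 3 we have $a_{(j)}\le\bar a_{(j)}$.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

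Let $K=\lfloor\log_2T\rfloor$, and let $\cT_k$ be the set of rounds $t\le T$ in episode $k$. For an $\cF_t$-measurable forecast $\beta\in[-B,B]$, define the excess loss $D_t(\beta)=\E[\ell_t(\beta)-\ell_t(b_t)\mid\cF_t]$. Since $\E[o_t\mid\cF_t]=F(r_t-b_t)$, we have $D_t(\beta)=\int_{b_t}^\beta(F(r_t-b_t)-F(r_t-z))\,dz$. Hence
\begin{equation}\label{eq:D}
\frac\kappa2(\beta-b_t)^2\le D_t(\beta)\le\frac{\bar f}2(\beta-b_t)^2 .
\end{equation}
We use four lemmas, which are proved in Appendices~\ref{app:pricing} and~\ref{app:stat}.

\begin{lemma}[From revenue to excess loss]\label{lem:price}
$\Reg(T)\lesssim\E\sum_{t\le T}D_t(\hat b_t)$.
\end{lemma}

Whether a learner is awake depends only on the episode and the requested security. A \emph{schedule} is a deterministic finite set of learners, each with a range of episodes $[k_i,k_i']\subseteq[0,K]$. We require that for each episode $k\le K$ and each security, exactly one learner of the set is awake and has $k$ in its range. Let $i(t)$ be this learner in round $t$.

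\begin{lemma}[Aggregation]\label{lem:agg}
For every schedule with $N$ learners,
\[
\E\sum_{t\le T}D_t(\hat b_t)\le\E\sum_{t\le T}D_t(\beta_{i(t),t})+\frac1\kappa\sum_i\Big(\log\frac1{Np_i}+(K+2-k_i)\log2\Big).
\]
\end{lemma}

We call the first term on the right the \emph{learning cost} of the schedule, and the second its \emph{selection cost}.

\begin{lemma}[Pooled and shrinkage learners]\label{lem:shrink}
For arbitrary requests and all $\bth\in\cB(W)$, $n\le T$, $m\le K$ and $S\subseteq[M]$,
\begin{align}
\E\sum_{t\le n}D_t(\beta_{\infty,t})&\lesssim\Lambda(W^2\mu_0)+\E\sum_{t\le n}\ip{\bth^{Z_t}_\star-\bth,\bx_t}^2,\label{eq:pooled}\\
\E\sum_{t=2^m}^TD_t(\beta_{m,t})&\lesssim d+\Lambda(W^2\mu_0)+\sum_{j=1}^M\Lambda(2^{-m}W^2\mu_j)\notag\\
&\qquad+\frac{2^md}{W^2}\sum_{j\in S}\|\bth_\star^j-\bth\|^2+\sum_{j\notin S}\mu_j\|\bth_\star^j-\bth\|^2.\label{eq:shrink}
\end{align}
\end{lemma}

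\begin{lemma}[Block learners in one episode]\label{lem:block}
For i.i.d.\ requests, every block $I$, every $k\le K$ and every $\bu\in\cB(W)$,
\[
\E\sum_{t\in\cT_k}\one{Z_t\in I}D_t(\beta_{I,t})\lesssim d+2^k\sum_{j\in I}\pi_j\|\bth^j_\star-\bu\|_{\bSig^j}^2 .
\]
\end{lemma}

By Lemmas~\ref{lem:price} and~\ref{lem:agg}, it suffices in each part to exhibit a schedule whose two costs satisfy the claimed bound.

\subsection{Proof of part (i)}

Projecting $\bth_\star$ onto $\cB(W)$ does not increase $\dmax$. If $\dmax>W$, replacing $\bth_\star$ by $0$ decreases it. The claimed bound is increasing in $\dmax$, so we may assume that $\bth_\star\in\cB(W)$ and $\delta:=\dmax\le W$. We apply Lemma~\ref{lem:shrink} with $\bth=\bth_\star$ and
\[
S=\{j:\delta^2\mu_j\ge d\}.
\]
By \eqref{eq:Lambda},
\begin{equation}\label{eq:split}
d|S|+\sum_{j\notin S}\delta^2\mu_j\lesssim\sum_j\Lambda(\delta^2\mu_j).
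\end{equation}
Each schedule below has at most two learners, both with $p_i\ge2^{-K-3}$. Its selection cost is therefore $\lesssim K+1\lesssim\log(eT)$.

If $S$ is empty, use the pooled learner throughout. Then \eqref{eq:pooled} and \eqref{eq:split} give the claim.

Otherwise $\delta>0$, and there is $m\ge0$ with $2^{-m-1}W^2<\delta^2\le2^{-m}W^2$. Use the pooled learner in the episodes $k<m$. These contain fewer than $2^m$ rounds, so by \eqref{eq:pooled} their learning cost is
\[
\lesssim\Lambda(W^2\mu_0)+2^m\delta^2\bar x^2\le\Lambda(W^2\mu_0)+B^2 .
\]
If $m\le K$, use the shrinkage learner $m$ in the remaining episodes. By \eqref{eq:shrink}, their learning cost is
\[
\lesssim d+\Lambda(W^2\mu_0)+\sum_j\Lambda(2\delta^2\mu_j)+d|S|+\sum_{j\notin S}\delta^2\mu_j .
\]
Since $d\le d|S|$, the claim follows from \eqref{eq:Lambda} and \eqref{eq:split}.\qed

\subsection{Proof of part (ii)}

\paragraph{Step 1: the securities to be split off.}
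Let $s$ be the largest index with $a_{(s)}\ge d+\log(eM/s)$, and let $s=0$ if there is none. Let $S$ be a set of $s$ securities with the largest values $a_j$. We read $s\log(eM/s)$ as $0$ when $s=0$.

For $j\le s$, both $a_{(j)}$ and $\log(eM/j)$ are at least $\log(eM/s)$. For $j>s$ we have $a_{(j)}<d+\log(eM/j)$, which implies $a_{(j)}\le\min\{a_{(j)},d\}+\min\{a_{(j)},\log(eM/j)\}$. With \eqref{eq:Lambda}, this gives
\begin{equation}\label{eq:target}
\mathcal U:=\sum_{j\in S}\Lambda(a_j)+s\log\frac{eM}s+\sum_{j\notin S}a_j\ \lesssim\ \sum_j\Lambda(a_j)+\sum_j\min\Big\{a_{(j)},\log\frac{eM}j\Big\}.
\end{equation}
So it suffices to find a schedule of total cost $\lesssim\log(eT)+\Lambda(W^2\mu_0)+\mathcal U$. If $s=0$, the pooled learner alone is such a schedule, by \eqref{eq:pooled}. Assume now that $s\ge1$.

\paragraph{Step 2: the schedule.}
For $j\in S$, let $k(j)$ be the smallest $k\ge0$ with $2^{k+1}a_j\ge dT$. Since $a_j\ge d$ and $2^{K+1}>T$, we have $k(j)\le K$. Moreover,
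\begin{equation}\label{eq:kj}
(2^{k(j)}-1)\frac{a_j}T\le d,\qquad d\,\big(K+2-k(j)\big)\le d\Big(3+\log_2\frac{a_j}d\Big)\le6\Lambda(a_j).
\end{equation}
The first inequality follows from the minimality of $k(j)$. The second follows from $2^{k(j)+1}a_j\ge d2^K$, and the third from $a_j\ge d$.

Let $S_k=\{j\in S:k(j)\le k\}$ and $k_*=\min_{j\in S}k(j)$. For $k_*\le k\le K$, let $\Pi_k$ be the partition of $[M]$ into the singletons of $S_k$ and the maximal intervals of $[M]\setminus S_k$. We call the latter \emph{gaps}. Then $|\Pi_k|\le2|S_k|+1\le3|S_k|$. Each partition refines the previous one, so the episodes in which a given interval belongs to $\Pi_k$ are consecutive. The schedule uses the pooled learner in the episodes $k<k_*$, and the block learner $I$ in the episodes with $I\in\Pi_k$.

\paragraph{Step 3: the learning cost.}
By \eqref{eq:pooled} and \eqref{eq:kj}, the episodes $k<k_*$ contribute
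\[
\lesssim\Lambda(W^2\mu_0)+(2^{k_*}-1)\sum_j\frac{a_j}T\le\Lambda(W^2\mu_0)+sd+\sum_{j\notin S}a_j .
\]
In an episode $k\ge k_*$, apply Lemma~\ref{lem:block} with $\bu=\bth_\star^j$ to each singleton $\{j\}\subseteq S_k$, and with $\bu=\bth$ to each gap. These episodes contribute
\begin{align*}
&\lesssim\sum_{k=k_*}^K\Big(d|S_k|+\frac{2^k}T\sum_{j\notin S_k}a_j\Big)\\
&\le\sum_{j\in S}d\big(K+1-k(j)\big)+\sum_{j\in S}(2^{k(j)}-1)\frac{a_j}T+2\sum_{j\notin S}a_j .
\end{align*}
By \eqref{eq:kj}, and since $d\le\Lambda(a_j)/\log2$ for $j\in S$, the learning cost is $\lesssim\Lambda(W^2\mu_0)+\mathcal U$.

\paragraph{Step 4: the selection cost.}
The pooled learner contributes $\lesssim\log(eT)$. Let $\mathcal N_k$ be the set of blocks whose range starts in episode $k$, and let $s_k$ be the number of $j\in S$ with $k(j)=k$. A block in $\mathcal N_k$ is either the singleton of such a $j$ or a gap adjacent to such a $j$. Hence $|\mathcal N_k|\le3s_k$. Also $N\ge s$, because $\Pi_K$ contains $s$ singletons. Since $p_I=1/(4M|I|^2)$, the blocks contribute at most $1/\kappa$ times
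\begin{equation}\label{eq:sel}
3s\log\frac{4M}s+2\sum_k\sum_{I\in\mathcal N_k}\log|I|+3\sum_{j\in S}\big(K+2-k(j)\big).
\end{equation}
To bound the middle sum, put $\nu_k=2^{K-k}M/s\ge1$ and use $\log|I|\le\log\nu_k+|I|/\nu_k$. The blocks in $\mathcal N_k$ are disjoint, so their lengths sum to at most $M$. Therefore
\[
\sum_k\sum_{I\in\mathcal N_k}\log|I|\le\sum_{k\le K}\big(3s_k\log\nu_k+s2^{k-K}\big)\le3s\log\frac Ms+3\sum_{j\in S}\big(K-k(j)\big)+2s .
\]
By \eqref{eq:kj}, the quantity \eqref{eq:sel} is $\lesssim s\log(eM/s)+\sum_{j\in S}\Lambda(a_j)\le\mathcal U$. Together with Step 3 and \eqref{eq:target}, this proves part (ii).\qed

\section{Concluding Remarks}

We have determined the minimax regret of the pricing problem of Javanmard, Ji and Xu. One polynomial-time policy attains it and also adapts to the deviation of each security. Some limitations remain. As in \cite{JJX}, the noise law is known, and the constants deteriorate quickly when the noise is small compared with the range of yields; here this happens through $1/\kappa$. The adaptation to individual securities is proved only for i.i.d.\ requests. When $d<\log(eM)$, we have shown the identification term to be optimal only for uniform arrivals. We have not tested the policy on market data.

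\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proofs regarding the pricing problem}\label{app:pricing}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Let $b,\beta\in[-B,B]$, $r=r_t^\star(b)$ and $\hat r=r_t^\star(\beta)$. Since $R_t(r,\beta)\le R_t(\hat r,\beta)$,
\begin{align*}
R_t(r,b)-R_t(\hat r,b)&\le\big[R_t(r,b)-R_t(\hat r,b)\big]-\big[R_t(r,\beta)-R_t(\hat r,\beta)\big]\\
&\le\sup|\partial_r\partial_bR_t|\cdot|r-\hat r|\,|b-\beta| ,
\end{align*}
where the supremum is over $[0,\bar r]\times[-B,B]$. We have $\partial_r\partial_bR_t=-V_t'f-(V_t-\gamma_t)f'$, with $V_t\le\bar P$ and $|V_t'|\le\bar P\bar\tau$. So the supremum is $\lesssim1$. Also $|r-\hat r|\le L|b-\beta|$. Take $b=b_t$ and $\beta=\hat b_t$, and use \eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
We drop the index $t$. Let $g=(V-\gamma)/|V'|$, $\psi=F/f$ and $H(r,b)=g(r)-\psi(r-b)$. Direct differentiation gives
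\[
\partial_rR(r,b)=f(r-b)\,|V'(r)|\,H(r,b),\qquad g'=-1+g\frac{V''}{|V'|},\qquad\psi'=1-\psi\frac{f'}f .
\]
We claim that there is $c_0>0$, the same for all $t$, such that for $r\in[0,\bar r]$, $|b|\le B$ and $z=r-b$,
\begin{equation}\label{eq:cross}
H(r,b)=0\quad\Longrightarrow\quad-\partial_rH(r,b)=\psi'(z)-g'(r)\ge c_0 .
\end{equation}

\emph{Proof of \eqref{eq:cross} under (a).} Here $\psi'(z)=1+z\psi(z)/\sigma^2$. This is positive everywhere, by the Mills ratio bound $\psi(z)<\sigma^2/|z|$ for $z<0$. At a zero of $H$ we have $V-\gamma>0$, so $VV''\le2(V')^2$ gives
\[
g'\le-1+2(V-\gamma)/V\le1 .
\]
If $V-\gamma\le V/2$, then $g'\le0$ and $\psi'-g'\ge\min_{[-B,\bar r+B]}\psi'>0$. Suppose instead that $V-\gamma>V/2$. As a sum of log-convex functions, $V$ is log-convex, so $V/|V'|$ is nondecreasing. Hence
\[
\psi(z)=g(r)>\frac{V(0)}{2|V'(0)|}>\frac1{2f(z_0)}>\frac1{2f(0)}=\psi(0).
\]
Thus $z>z_1:=\psi^{-1}(1/(2f(z_0)))>0$, and $\psi'-g'\ge z_1\psi(0)/\sigma^2$.

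\emph{Proof of \eqref{eq:cross} under (b).} Let $\Gamma=\bar\tau+1$. Comparing term by term gives $V''/|V'|\le\Gamma$ for $r\ge0$. At a zero of $H$ we have $g(r)=\psi(z)$, so
\[
\psi'(z)-g'(r)\ge2-\psi(z)\Big(\frac{f'(z)}{f(z)}+\Gamma\Big).
\]
If $f'(z)/f(z)\le-\Gamma$, the right side is at least $2$. Suppose that $f'(z)/f(z)>-\Gamma$. Since $f$ is log-concave, so is $F$ \cite{BB}. This means that $\psi$ is nondecreasing, that is, $\psi f'/f\le1$. Let $z_*$ be a mode of $f$. If $z\le z_*$, then $\psi(z)\le\psi(z_*)\le1/(3\Gamma)$. If $z>z_*$, then $f'/f\ge-\Gamma$ on $[z_*,z]$, so $f(z_*)-f(z)\le\Gamma\int_{z_*}^zf\le\Gamma$. Then $f(z)\ge2\Gamma$ and $\psi(z)\le1/(2\Gamma)$. In both cases $\psi'-g'\ge2-1-\frac12=\frac12$.

\emph{Conclusion.} By \eqref{eq:cross}, at every zero in $\cY$ the function $H(\cdot,b)$ passes from positive to negative values. So it has at most one zero there, and $R(\cdot,b)$ is unimodal on $\cY$ with a unique maximizer. Fix $b$. If there is no zero, then $H(\cdot,b')$ keeps its sign on $\cY$ for $b'$ near $b$, and $r^\star$ is constant near $b$. If there is a zero, the implicit function theorem gives a $C^1$ curve of zeros $\zeta(b')$ near $b$, with
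\[
|\zeta'(b)|=\frac{|\psi'|}{\psi'-g'}\le L:=\frac1{c_0}\max_{[-B,\bar r+B]}|\psi'| .
\]
For $b'$ near $b$, the function $H(\cdot,b')$ on $\cY$ is positive to the left of $\zeta(b')$ and negative to the right. So $r^\star(b')$ is the projection of $\zeta(b')$ onto $\cY$. In both cases $\limsup_{b'\to b}|r^\star(b')-r^\star(b)|/|b'-b|\le L$. This holds at every $b\in[-B,B]$, so $r^\star$ is $L$-Lipschitz.
\end{proof}

\subsection{Proofs regarding the learners}\label{app:stat}

\begin{proof}[Proof of Lemma~\ref{lem:agg}]
By \eqref{eq:curv} we have $\ell_t''\ge\kappa(\ell_t')^2$, so $e^{-\kappa\ell_t}$ is concave on $[-B,B]$. Jensen's inequality gives
\[
\sum_{i\text{ awake}}q_ie^{-\kappa\ell_t(\beta_{i,t})}\le e^{-\kappa\ell_t(\hat b_t)}\sum_{i\text{ awake}}q_i .
\]
So step 3 of the algorithm never increases the total weight. Let $q_i^{(k)}$ be the weight of learner $i$ after the last round of $\cT_k$. Summing over all learners, $\sum_iq_i^{(k)}\le2^{k+1}$. Summing over the learners of the schedule, $\sum_iq_i^{(k_i')}\le\sum_{k\le K}2^{k+1}\le2^{K+2}$. By concavity of the logarithm,
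\[
\sum_i\log q_i^{(k_i')}\le N\log\frac{2^{K+2}}N .
\]
On the other hand, learner $i$ receives the mass $2^{k_i}p_i$ at the start of episode $k_i$, and later additions only increase its weight. Within its range, it is awake exactly in the rounds with $i(t)=i$. Thus
\[
\log q_i^{(k'_i)}\ge\log(2^{k_i}p_i)+\kappa\sum_{t:\,i(t)=i}\big[\ell_t(\hat b_t)-\ell_t(\beta_{i,t})\big].
\]
Combine the last two displays and take expectations. The lemma follows because $\hat b_t$ and $\beta_{i(t),t}$ are $\cF_t$-measurable.
\end{proof}

The two remaining lemmas rest on a weighted form of the analysis in \cite{HAK,LACL}.

\begin{lemma}\label{lem:newton}
Consider a learner \eqref{eq:newton} and a deterministic vector $\bu$ with $|\ip{\bu,\bphi_t}|\le B$ for all $t$. With all sums taken over the rounds $t\le n$ in which the learner is awake,
\[
\E\sum w_tD_t(\beta_t)\le\frac{\bar f}2\,\E\sum w_t\big(\ip{\bu,\bphi_t}-b_t\big)^2+\frac\kappa2\|\bu\|_{\bA_0}^2+\frac1{2\kappa}\E\sum w_t^2\bphi_t^\top\bA_t^{-1}\bphi_t .
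\]
\end{lemma}

\begin{proof}
Let $u_t=\ip{\bu,\bphi_t}$. Expanding the update and using $|\ell_t'|\le1$,
\[
\|\bv_{t+1}-\bu\|_{\bA_t}^2\le\|\tilde\bv_t-\bu\|^2_{\bA_{t-1}}+w_t(\beta_t-u_t)^2-\frac{2w_t}\kappa\ell_t'(\beta_t)(\beta_t-u_t)+\frac{w_t^2}{\kappa^2}\bphi_t^\top\bA_t^{-1}\bphi_t .
\]
The vector $\bu$ lies in the convex set onto which $\bv_t$ is projected, so $\|\tilde\bv_t-\bu\|_{\bA_{t-1}}\le\|\bv_t-\bu\|_{\bA_{t-1}}$. Strong convexity gives $\ell_t(\beta_t)-\ell_t(u_t)\le\ell_t'(\beta_t)(\beta_t-u_t)-\frac\kappa2(\beta_t-u_t)^2$. Hence
\[
w_t\big[\ell_t(\beta_t)-\ell_t(u_t)\big]\le\frac\kappa2\Big(\|\bv_t-\bu\|_{\bA_{t-1}}^2-\|\bv_{t+1}-\bu\|_{\bA_t}^2\Big)+\frac{w_t^2}{2\kappa}\bphi_t^\top\bA_t^{-1}\bphi_t .
\]
Both sides vanish when the learner is asleep. The conditional expectation of the left side given $\cF_t$ is $w_t[D_t(\beta_t)-D_t(u_t)]$. Sum over $t$, take expectations, and bound $D_t(u_t)$ by \eqref{eq:D}.
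\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
For $w_t=1$ we have $\bphi_t^\top\bA_t^{-1}\bphi_t=1-\det\bA_{t-1}/\det\bA_t\le\log(\det\bA_t/\det\bA_{t-1})$. So the last sum in Lemma~\ref{lem:newton} is at most $\log(\det\bA_T/\det\bA_0)$.

For the pooled learner, concavity of $\log\det$ bounds the expectation of this quantity by
\[
\log\det\Big(\bI+\frac{W^2}d\sum_j\E\bG_j\Big)\le\Lambda(W^2\mu_0).
\]
If $W^2\mu_0\ge d$, take $\bu=\bth$. Then $\|\bu\|^2_{\bA_0}\le d\lesssim\Lambda(W^2\mu_0)$, and \eqref{eq:pooled} follows. If $W^2\mu_0<d$, take $\bu=0$. Then
\[
\E\sum_{t\le n}b_t^2\le2W^2\mu_0+2\,\E\sum_{t\le n}\ip{\bth_\star^{Z_t}-\bth,\bx_t}^2,
\]
and $W^2\mu_0\lesssim\Lambda(W^2\mu_0)$, so \eqref{eq:pooled} follows again.

For the shrinkage learner $m$, the diagonal blocks of $\bA_T$ are at most $\frac d{W^2}\bI+\sum_j\bG_j$ and $\frac{2^md}{W^2}\bI+\bG_j$, $j\in[M]$, in the semidefinite order. By Lemma~\ref{lem:det},
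\[
\E\log\frac{\det\bA_T}{\det\bA_0}\le\Lambda(W^2\mu_0)+\sum_j\Lambda(2^{-m}W^2\mu_j).
\]
Take $\bu=(\bth,\bu^1,\dots,\bu^M)$ with $\bu^j=\one{j\in S}(\bth_\star^j-\bth)$. In an awake round, $\ip{\bu,\bphi_t}$ equals $b_t$ if $Z_t\in S$ and equals $\ip{\bth,\bx_t}$ otherwise. So it lies in $[-B,B]$, and the expected sum of its squared errors is at most $\sum_{j\notin S}\mu_j\|\bth_\star^j-\bth\|^2$. Finally, $\|\bu\|_{\bA_0}^2\le d+\frac{2^md}{W^2}\sum_{j\in S}\|\bth_\star^j-\bth\|^2$. Lemma~\ref{lem:newton} now gives \eqref{eq:shrink}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
The features $\bphi_t=\one{Z_t\in I}\bx_t$ are i.i.d., and $\bA_t$ depends on nothing else. Fix $t$. Let $J=\{\lceil t/2\rceil,\dots,t\}$, so that $|J|>t/2$, and let
\[
\mathbf U=\frac2t\bA_0+\sum_{l\in J}\bphi_l\bphi_l^\top .
\]
Then $\bA_t\succeq\frac t2\mathbf U$. The variables $\bphi_l^\top\mathbf U^{-1}\bphi_l$, $l\in J$, have the same law, and their sum is at most $\operatorname{tr}(\mathbf U^{-1}\mathbf U)=d$. Therefore
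\[
\E\big[t^2\bphi_t^\top\bA_t^{-1}\bphi_t\big]\le2t\cdot\frac d{|J|}\le4d .
\]
Apply Lemma~\ref{lem:newton} with $n=\max\cT_k<2^{k+1}$. All terms on its left side are nonnegative, and $w_t\ge2^k$ on $\cT_k$. Since $\|\bu\|_{\bA_0}^2\le1$, we get
\[
2^k\,\E\sum_{t\in\cT_k}\one{Z_t\in I}D_t(\beta_{I,t})\le\frac{\bar f}2n^2\sum_{j\in I}\pi_j\|\bth_\star^j-\bu\|_{\bSig^j}^2+\frac\kappa2+\frac{2dn}\kappa .
\]
Divide by $2^k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1: a quote determines a forecast.}
We use the notation of the proof of Proposition~\ref{prop:regular}. Since $r_0=r^\star(0)$ is interior, $H(r_0,0)=0$. By \eqref{eq:cross}, $\partial_r^2R(r_0,0)<0$. Since $\psi'>0$ for Gaussian noise, $r^\star$ is $C^1$ near $0$ with positive derivative. So there are $\varepsilon,c_1>0$ and $B_0\in(0,B]$ such that $U=[r_0-2\varepsilon,r_0+2\varepsilon]\subseteq\cY$ and, for all $|b|\le B_0$,
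\[
\partial_r^2R(\cdot,b)\le-2c_1\text{ on }U,\qquad|r^\star(b)-r_0|\le\varepsilon,\qquad(r^\star)'(b)\ge c_1 .
\]
The loss $R(r^\star(b),b)-R(r,b)$ is at least $c_1(r-r^\star(b))^2$ for $r\in U$. By unimodality it is at least $c_1\varepsilon^2$ for $r\in\cY\setminus U$. Hence it is at least $c_1(\varepsilon/|\cY|)^2(r-r^\star(b))^2$ on all of $\cY$, where $|\cY|$ is the length of $\cY$.

Let $\tilde b(r)\in[-B_0,B_0]$ be the point at which $r^\star$ equals the projection of $r$ onto $r^\star([-B_0,B_0])$. Then $|r-r^\star(b)|\ge c_1|\tilde b(r)-b|$. So there is $c_2>0$ with
\[
R(r^\star(b),b)-R(r,b)\ge c_2\big(\tilde b(r)-b\big)^2\qquad\text{for all }r\in\cY,\ |b|\le B_0 .
\]

\paragraph{Step 2: a policy determines estimators.}
Given the first $t-1$ rounds and the random seed of the policy, let $r_t(j,\bx)$ be its quote for the request $(j,\bx)$. Define
\[
\hat\bth^j_t=(\bSig^j)^{-1}\int\tilde b\big(r_t(j,\bx)\big)\,\bx\,d\mathcal P^j(\bx).
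\]
The map $\bx\mapsto\ip{\hat\bth_t^j,\bx}$ is the orthogonal projection of $\tilde b(r_t(j,\cdot))$ onto the linear functions in $L^2(\mathcal P^j)$. Let $\eta=B_0/B$. If all parameters lie in $\cB(\eta W)$, then $|b_t|\le B_0$. Step 1 and the Pythagorean theorem then give
\begin{equation}\label{eq:reduction}
\Reg(T)\ge c_2\lmin\sum_{t=1}^T\sum_{j=1}^M\pi_j\,\E\|\hat\bth_t^j-\bth_\star^j\|^2 .
\end{equation}
Each $\hat\bth_t^j$ is a function of the seed and of $(Z_l,\bx_l,y_l)_{l<t}$, and the law of these data does not depend on the policy. We average \eqref{eq:reduction} over three priors, all supported on $\cB(\eta W)^M$.

\paragraph{Step 3: proof of (i).}
Let $Q_h$ be the law on $[-h,h]$ with density proportional to $(1-u^2/h^2)^2$. Its Fisher information is $10/h^2$. Draw all coordinates of all parameters independently, those of $\bth^j_\star$ from $Q_{h_j}$ with $h_j=\eta\rho_j/\sqrt d$. (If $\rho_j=0$, set $\bth_\star^j=0$. Terms with $\pi_j\rho_j=0$ are omitted below.) The parameters lie in $\Theta(\brho)$, with center $0$.

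Given all other coordinates, the first $t-1$ rounds carry Fisher information at most $(t-1)\pi_j\lmax/\sigma^2$ about one coordinate of $\bth_\star^j$. By \eqref{eq:reduction} and Lemma~\ref{lem:vt}, the average regret is at least
\[
c_2\lmin\sum_j\sum_{t=1}^T\frac{\pi_jd}{(t-1)\pi_j\lmax/\sigma^2+10/h_j^2}\ \ge\ c_2\sigma^2\frac{\lmin}{\lmax}\sum_j\Lambda\Big(\frac{\eta^2\bar a_j}{10\sigma^2}\Big).
\]
Here we bounded the sum over $t$ from below by an integral.

For the second prior, let all securities share one parameter, with independent coordinates drawn from $Q_h$, $h=\eta W/\sqrt d$. These parameters also lie in $\Theta(\brho)$. The information about a coordinate is now at most $(t-1)\lmax/\sigma^2$. The same computation gives the lower bound $c_2\sigma^2(\lmin/\lmax)\Lambda\big(\eta^2T\lmax W^2/(10\sigma^2)\big)$. The worst-case regret is at least the mean of the two bounds, and \eqref{eq:Lambda} gives (i).

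\paragraph{Step 4: proof of (ii).}
We may assume that $\rho_1\ge\dots\ge\rho_M$, so that $\bar a_{(j)}=\bar a_j$. For $j\le M/64$, let $m_j=\lfloor\frac12\sqrt{M/j}\rfloor\ge4$. Since $\sum_{j\le M}\frac12\sqrt{M/j}\le M$, there are disjoint groups $\mathcal G_j\subseteq[M]$ of sizes $m_j$. Choose $J_j$ uniformly from $\mathcal G_j$, independently over $j$. Give security $J_j$ the parameter $h_j\mathbf e_1$, where $\mathbf e_1$ is the first basis vector and now
\[
h_j^2=\min\Big\{\eta^2\rho_j^2,\ \frac{\sigma^2M\log m_j}{2T\lmax}\Big\}.
\]
Give all other securities the parameter $0$. These parameters lie in $\Theta^{\rm sym}(\brho)$.

Fix $j$ and $t$, and condition on the choices in the other groups. Let $P_0$ be the law of the first $t-1$ rounds when all parameters in $\mathcal G_j$ are zero. For each value of $J_j$, the Kullback--Leibler divergence of the law of these rounds from $P_0$ is at most
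\[
\frac{T}{M}\cdot\frac{\lmax h_j^2}{2\sigma^2}\le\frac14\log m_j .
\]
By Lemma~\ref{lem:fano} and $m_j\ge4$, every estimator of $J_j$ errs with probability at least $1/4$. The $m_j$ possible values of $(\bth_\star^i)_{i\in\mathcal G_j}$ are at mutual distance $\sqrt2h_j$. Considering the value nearest to $(\hat\bth_t^i)_{i\in\mathcal G_j}$, we obtain $\E\sum_{i\in\mathcal G_j}\|\hat\bth_t^i-\bth_\star^i\|^2\ge h_j^2/8$. By \eqref{eq:reduction}, the average regret is at least
\[
\frac{c_2\lmin}{8\lmax}\sum_{j\le M/64}\min\Big\{\eta^2\bar a_j,\frac{\sigma^2}2\log m_j\Big\}.
\]
For these $j$ we have $eM/j\le4e(m_j+1)^2\le m_j^5$, so $\log m_j\ge\frac15\log(eM/j)$. For $j>M/64$ we have $\log(eM/j)\le6$, so $\min\{\bar a_j,\log(eM/j)\}\le6\min\{\bar a_j,d\}\le9\Lambda(\bar a_j)$. These terms are covered by part (i), which applies because $\Theta(\brho)\subseteq\Theta^{\rm sym}(\brho)$. Averaging the last display with part (i) proves (ii).\qed

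\section{Standard Results and Facts}

\begin{lemma}[Determinants \cite{HJ}]\label{lem:det}
The function $\log\det$ is increasing and concave on positive definite matrices. The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks.
\end{lemma}

\begin{lemma}[Van Trees inequality \cite{GL}]\label{lem:vt}
Let a real parameter $u$ have a $C^1$ prior density $q$ on a compact interval, vanishing at the endpoints. Suppose that the data have a density that is $C^1$ in $u$, with a score of mean zero and Fisher information at most $\mathcal I$. Then every estimator satisfies $\E(\hat u-u)^2\ge\big(\mathcal I+\int(q')^2/q\big)^{-1}$.
\end{lemma}

\begin{lemma}[Fano's inequality \cite{CT}]\label{lem:fano}
Let $J$ be uniform on $m\ge2$ values, and let the data have law $P_J$. If some law $P_0$ satisfies $\mathrm{KL}(P_i\|P_0)\le\mathcal K$ for all values $i$, then every estimator satisfies $\Pr[\hat J\ne J]\ge1-(\mathcal K+\log2)/\log m$.
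\end{lemma}

\end{document}
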